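\documentclass[preprint,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}
\title{A one-sided version of the conjecture on the pairwise independent correlation gap is true}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The $4/3$ bound conjectured by Ramachandra and Natarajan (2025) for the pairwise independent correlation gap is now known to be false. We prove that it holds in every dimension, for every nonnegative monotone set function, when pairs of elements are required to be nonnegatively correlated rather than uncorrelated. More generally, under $t$-wise positive supermodular dependence the worst case gap is exactly $1/(1-(1-1/t)^t)$ in every dimension $n\ge t$.
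\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $N=\{1,\dots,n\}$, and for a set function $g$ write $g(i\mid S)=g(S\cup\{i\})-g(S)$, which is zero when $i\in S$. We call $g$ monotone if all these increments are nonnegative, and submodular if $g(i\mid T)\le g(i\mid S)$ whenever $S\subseteq T$ and $i\notin T$. A submodular function, monotone or not, satisfies
\begin{equation}\label{eq:sub}
g(T)\le g(S)+\sum_{i\in T\setminus S}g(i\mid S),\qquad \forall S\subseteq T.
\end{equation}
A random set $X\subseteq N$ has marginals $\mb{x}\in[0,1]^n$ if $\P(i\in X)=x_i$ for all $i$. For $f:2^N\to\mathbb{R}_+$, the concave closure $f^+(\mb{x})$ is the largest value of $\E[f(X)]$ over such random sets. Consider also the linear program
\begin{equation}\label{eq:lp}
\begin{array}{rll}
f^{\ge}(\mb{x})=\max & \displaystyle\sum_{S\subseteq N}\theta(S)f(S)\\
\mbox{s.t.} & \displaystyle\sum_{S\ni i,j}\theta(S)\ge x_ix_j, & \forall i<j,\\
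& \displaystyle\sum_{S\ni i}\theta(S)=x_i, & \forall i\in N,\\
& \displaystyle\sum_{S\subseteq N}\theta(S)=1,\quad \theta(S)\ge0, & \forall S\subseteq N.
\end{array}
\end{equation}
Reversing the pairwise inequalities defines $f^{\le}(\mb{x})$. Turning them into equalities defines the pairwise independent extension $f^{++}(\mb{x})$.

Ramachandra and Natarajan \cite{RN25} conjectured that $f^+(\mb{x})\le\frac43f^{++}(\mb{x})$ for nonnegative monotone submodular $f$. They later gave a counterexample with five elements \cite{RN26}, and Ramachandra \cite{R26} then showed that the worst case ratio tends to $e/(e-1)$ as $n$ grows.

The counterexample is certified by a dual solution whose pairwise multipliers have both signs: eight are negative and two are positive. It therefore uses both the lower and the upper bounds contained in pairwise independence. We ask whether the conjecture survives when only one of the two is imposed. The upper bounds alone already give $e/(e-1)$ (see Section \ref{sec:remarks}). For the lower bounds the conjecture is true, even without submodularity.

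\begin{theorem}\label{thm:pair}
For every $n\ge2$, every nonnegative monotone $f:2^N\to\mathbb{R}_+$ and every $\mb{x}\in[0,1]^n$,
\[
f^+(\mb{x})\le\frac43\,f^{\ge}(\mb{x}).
\]
For each $n$ the constant is attained by a coverage function.
\end{theorem}

Theorem \ref{thm:pair} is the first of a sequence of sharp bounds. Let $V$ contain each $i$ independently with probability $x_i$. We say that a random set $Y$ with marginals $\mb{x}$ is \emph{$t$-wise positively dependent} if
\begin{equation}\label{eq:psd}
\E[g(Y\cap A)]\le\E[g(V\cap A)]
\end{equation}
for every $A\subseteq N$ with $|A|\le t$ and every submodular $g:2^A\to\mathbb{R}$. This is positive supermodular dependence \cite{MS} of every $t$ elements, and equality throughout is $t$-wise independence. For $t=2$ it is the pairwise constraint in \eqref{eq:lp}. For any $t$ it implies the orthant inequalities
\begin{equation}\label{eq:orthant}
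\P(A\subseteq Y)\ge\prod_{i\in A}x_i,\qquad \P(A\cap Y=\emptyset)\ge\prod_{i\in A}(1-x_i),\qquad |A|\le t,
\end{equation}
because the indicators of these events are supermodular. Let $f^{\ge}_t(\mb{x})$ be the largest value of $\E[f(Y)]$ over $t$-wise positively dependent $Y$ with marginals $\mb{x}$. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\ge t\ge2$, every nonnegative monotone $f:2^N\to\mathbb{R}_+$ and every $\mb{x}\in[0,1]^n$,
\[
f^+(\mb{x})\le\frac{f_t^{\ge}(\mb{x})}{1-(1-1/t)^t}.
\]
For each $n$ and $t$ the constant is attained by a coverage function.
\end{theorem}

The constants $4/3,\ 27/19,\ 256/175,\dots$ are those of the classical correlation gap in dimension $t$. So under positive dependence, the gap is determined by the order of the constraints and does not grow with the number of elements.

\section{A positively correlated distribution}\label{sec:construction}
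Both theorems use one construction. Fix $t\ge2$ and put
\[
\delta=(1-1/t)^t,\qquad c=1-\delta,\qquad
z(x)=\begin{cases}\delta x/(1-x), & 0\le x\le c,\\ x, & c\le x\le1.\end{cases}
\]
The function $z$ is an increasing bijection of $[0,1]$ with $z(x)\le x$. Write $z_i=z(x_i)$. Let $X$ be any random set with marginals $\mb{x}$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Define
\begin{equation}\label{eq:Y}
Z=\{i:U\le z_i\},\qquad
Y=\begin{cases}Z\cup X, & U\le c,\\ Z, & U>c.\end{cases}
\end{equation}

First, $Y$ has marginals $\mb{x}$. If $x_i\ge c$, then $i\in Y$ exactly when $U\le x_i$. If $x_i<c$, then
\[
\P(i\in Y)=z_i+(c-z_i)x_i=cx_i+z_i(1-x_i)=x_i.
\]
Next, $Y$ contains $X$ on an event of probability $c$ that is independent of $X$. Hence every nonnegative monotone $f$ satisfies
\begin{equation}\label{eq:value}
\E[f(Y)]\ge c\,\E[f(X)].
\end{equation}
Choosing $X$ to attain $f^+(\mb{x})$, we see that both bounds follow once $Y$ is shown to be $t$-wise positively dependent.

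The constants cannot be improved. Take $f(S)=\min\{|S|,1\}$, with $x_i=1/t$ for $i\le t$ and $x_i=0$ otherwise. A uniformly random singleton from $\{1,\dots,t\}$ gives $f^+(\mb{x})=1$, while \eqref{eq:orthant} gives $f_t^{\ge}(\mb{x})\le c$.

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Here $\delta=1/4$ and $c=3/4$. Consider distinct $i,j$ with $x_i\ge x_j$. If $x_i\ge c$, then $j\in Y$ forces $U\le\max\{c,z_j\}\le x_i$, and hence $i\in Y$. So $\P(i,j\in Y)=x_j\ge x_ix_j$. If $x_i<c$, both elements are selected when $U\le z_j$, and also when $z_j<U\le z_i$ and $j\in X$. Therefore
\[
\P(i,j\in Y)\ge z_j+(z_i-z_j)x_j=\frac{x_j}{4(1-x_i)}\ge x_ix_j,
\]
since $x_i(1-x_i)\le1/4$.
\end{proof}

As an illustration, take the instance in \cite{RN26}, where $\mb{x}=(\frac3{10},\frac7{20},\frac3{10},\frac7{20},\frac7{20})$ and $f^+(\mb{x})=4$. Table \ref{tab:example} lists its optimal distribution and the distribution obtained from \eqref{eq:Y}. The latter is feasible for \eqref{eq:lp} and has value $3$, whereas $f^{++}(\mb{x})\le479/160<3$.

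\begin{table}[htbp]
\caption{The construction with $t=2$ applied to the counterexample in \cite{RN26}.}
\label{tab:example}
\begin{center}
\begin{tabular}{cccc}
$S$ & $\P(X=S)$ & $\P(Y=S)$ & $f(S)$\\ \hline
$\emptyset$ & $0$ & $1/4$ & $0$\\
$\{1,3\}$ & $3/10$ & $12/65$ & $4$\\
$\{2\}$ & $7/20$ & $14/65$ & $4$\\
$\{4,5\}$ & $7/20$ & $14/65$ & $4$\\
$\{2,4,5\}$ & $0$ & $1/52$ & $4$\\
$\{1,2,3,4,5\}$ & $0$ & $3/26$ & $4$
\end{tabular}
\end{center}
\end{table}

\section{The extension to $t$-wise dependence}
For general $t$ we must verify \eqref{eq:psd} for all submodular test functions, including those that are neither monotone nor nonnegative. We do this through a version of the correlation gap inequality that is valid for such functions. It rests on the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:local}
Let $|A|=t\ge2$, let $g:2^A\to\mathbb{R}$ be submodular, and let $X\subseteq A$ be a random set with marginals $\mb{x}$ such that
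\begin{equation}\label{eq:hyp}
\E[g(X\cup Q)]\ge0,\qquad\forall Q\subseteq A.
\end{equation}
For $\tau\in(0,1)$ put
\[
b=1-\frac{\tau}{t},\qquad \eta_i=\min\Big\{1,\frac{bx_i}{1-\tau x_i}\Big\}.
\]
Let $R\subseteq A$ have independent elements, with $\P(i\in R)=\tau x_i$ whenever $\eta_i<1$. Then
\[
\E\Big[g(R)+\sum_{i\in A}\eta_i\,g(i\mid R)\Big]\ge0.
\]
\end{lemma}

\begin{prop}\label{prop:gap}
Let $|A|=t\ge2$, let $g:2^A\to\mathbb{R}$ be submodular, and let $X\subseteq A$ be a random set with marginals $\mb{x}$. If $V\subseteq A$ has independent elements with $\P(i\in V)\ge\min\{x_i,c\}$, then
\[
\E[g(V)]\ge\delta\min_{S\subseteq A}g(S)+c\min_{Q\subseteq A}\E[g(X\cup Q)].
\]
\end{prop}

\begin{proof}
Since $\delta+c=1$, we may add a constant to $g$ so that the second minimum is zero. Then \eqref{eq:hyp} holds. Regard $b$ and $\eta_i$ as functions of $\tau$. Let $R_\tau$ contain each $i$ independently with probability $u_i(\tau)$, where
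\[
-\log(1-u_i(\tau))=\int_0^\tau\frac{\eta_i(\sigma)}{b(\sigma)}\,d\sigma
=\int_0^\tau\min\Big\{\frac{1}{1-\sigma/t},\frac{x_i}{1-\sigma x_i}\Big\}d\sigma.
\]
Integrating each term of the minimum separately gives $u_i(1)\le\min\{c,x_i\}$. Moreover, $\eta_i(\tau)<1$ is equivalent to $x_i(1+\tau-\tau/t)<1$. In that case $\eta_i(\sigma)<1$ for all $\sigma\le\tau$, so $u_i(\tau)=\tau x_i$. Thus Lemma \ref{lem:local} applies to $R_\tau$.

Put $G(\tau)=\E[g(R_\tau)]$. The derivative of $G$ with respect to $u_i$ is $\E[g(i\mid R_\tau)]/(1-u_i)$, and $u_i'=(1-u_i)\eta_i/b$. Hence $bG'=\sum_i\eta_i\E[g(i\mid R_\tau)]$, and the lemma gives
\[
\frac{d}{d\tau}\big(b^{-t}G\big)=b^{-t-1}(G+bG')\ge0.
\]
It follows that $\E[g(R_1)]\ge\delta g(\emptyset)$.

For fixed $Q$, the function $S\mapsto g(S\cup Q)$ is also submodular and satisfies \eqref{eq:hyp}. So $\E[g(R_1\cup Q)]\ge\delta g(Q)\ge\delta\min_Sg(S)$. Finally, $V$ is distributed as the union of $R_1$ and an independent random set $Q$, and we average over $Q$.
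\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to verify \eqref{eq:psd} for the set $Y$ in \eqref{eq:Y}. A function of fewer than $t$ elements can be viewed as a function of $t$ elements, so let $|A|=t$. Intersect all random sets with $A$, and label its elements so that $x_1\ge\dots\ge x_t$. Write $[l]=\{1,\dots,l\}$, with $[0]=\emptyset$, and define
\[
H=\{i\in A:x_i\ge c\},\qquad k(Q)=\E[g(X\cup H\cup Q)].
\]
The function $k$ is submodular, and $H$ and $Z$ are both of the form $[l]$.

Since $Y$ and $V$ have the same marginals, subtracting $\sum_{i\in S}a_i$ from $g(S)$ does not affect \eqref{eq:psd}. It lowers $g(i\mid[i-1])$ by $a_i$, and for $i\notin H$ it lowers $k(i\mid[i-1])$ by $(1-x_i)a_i$. We can therefore arrange that
\[
g(i\mid[i-1])=0\quad\forall i\in H,\qquad k(i\mid[i-1])=0\quad\forall i\in A.
\]
The second equation is automatic for $i\in H$. For $i\notin H$, submodularity gives
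\[
0=k(i\mid[i-1])\le(1-x_i)\,g(i\mid[i-1]).
\]
Thus $g(i\mid[i-1])\ge0$ for all $i$, and for every $S$,
\[
g(S)-g(\emptyset)=\sum_{i\in S}g(i\mid S\cap[i-1])\ge\sum_{i\in S}g(i\mid[i-1])\ge0.
\]
In the same way $k(Q)\ge k(\emptyset)$ for every $Q$. Proposition \ref{prop:gap}, applied to the random set $X\cup H$, now gives
\[
\E[g(V)]\ge\delta g(\emptyset)+c\,k(\emptyset).
\]

The right side is exactly $\E[g(Y)]$. Indeed, if $U\le c$ then $Z\supseteq H$, so the conditional expectation of $g(Y)$ given $U$ is $k(Z)=k(\emptyset)$. If $U>c$ then $Y=Z\subseteq H$, so $g(Y)=g(\emptyset)$. This proves \eqref{eq:psd}.
\end{proof}

The theorem restricts the dual certificates that can establish a large gap.

\begin{cor}\label{cor:dual}
Let $f$ be nonnegative and monotone. Suppose that $\lambda(S)\ge f(S)$ for all $S\subseteq N$, where $\lambda$ is a sum of submodular functions that each depend on at most $t$ elements. Then $\E[\lambda(V)]\ge(1-(1-1/t)^t)f^+(\mb{x})$.

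In particular, any dual solution $\lambda(S)=\lambda_0+\sum_{i\in S}\lambda_i+\sum_{i<j,\ i,j\in S}\lambda_{ij}$ certifying $f^{++}(\mb{x})<\frac34f^+(\mb{x})$ has some $\lambda_{ij}>0$.
\end{cor}

\begin{proof}
Let $X$ attain $f^+(\mb{x})$. By \eqref{eq:psd} and \eqref{eq:value},
\[
\E[\lambda(V)]\ge\E[\lambda(Y)]\ge\E[f(Y)]\ge cf^+(\mb{x}).
\]
For the second statement take $t=2$. The dual objective value is $\E[\lambda(V)]$, and each pairwise term with $\lambda_{ij}\le0$ is submodular.
\end{proof}

\section{Remarks}\label{sec:remarks}
Under mutual independence, the correlation gap of a nonnegative monotone submodular function is at most $e/(e-1)$ \cite{CCPV,ADSY}, and at most $1/(1-(1-1/n)^n)$ in dimension $n$ \cite[Lemma 4.10]{CVZ}. The latter bound is the special case of Theorem \ref{thm:main} in which $t=n$ and $f$ is submodular, since then $f_n^{\ge}(\mb{x})=\E[f(V)]$. The use of a differential inequality along a path of product distributions comes from this line of work, and the normalization along a chain is the standard greedy argument (see \cite{Bach}).

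Under pairwise independence, the $4/3$ bound was proved for $f(S)=\min\{|S|,1\}$ in \cite{RN23}, by an argument that also constructs positively correlated Bernoulli variables. It was proved for $n\le3$ and for small or large marginals in \cite{RN25}, and for $n=4$ with computer assistance in \cite{R26}. Each of these results implies Theorem \ref{thm:pair} for the submodular instances that it covers. Our results concern one-sided constraints and give no new upper bound on $f^+/f^{++}$ itself. Upper bounds on expectations of submodular functions, as in \eqref{eq:psd}, are used to define ambiguity sets in \cite{NPR}. The reverse of \eqref{eq:psd} with $t=n$ is the submodular dominance studied in \cite{QS}.

The other half of pairwise independence behaves differently. This can be seen from a block coverage instance of the kind used in \cite{R26}. Split $N$ into $m$ blocks $N_1,\dots,N_m$ of size $m^2$, let $x_i=1/m$, and put
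\[
f(S)=1-\prod_{r=1}^m(1-y_r),\qquad y_r=\frac{|S\cap N_r|}{m^2}.
\]
This is the fraction of transversals of the blocks that meet $S$, so it is a coverage function. A uniformly random block gives $f^+(\mb{x})=1$. If all covariances are nonpositive, each $y_r$ has mean $1/m$ and variance at most $m^{-3}$. Hence
\[
\E[f(S)]\le1-(1-1/m)^m+\sum_r\E|y_r-1/m|\le1-(1-1/m)^m+m^{-1/2}.
\]
Since the product distribution is feasible, the supremum of $f^+/f^{\le}$ over nonnegative monotone submodular functions is exactly $e/(e-1)$. Table \ref{tab:status} collects these values.

\begin{table}[htbp]
\caption{Worst case gap for nonnegative monotone submodular functions. The last two rows hold for all nonnegative monotone functions.}
\label{tab:status}
\begin{center}
\begin{tabular}{cccc}
Constraint & Dimension & Gap & References\\ \hline
Pairwise independence & $n=2,3,4$ & $4/3$ & \cite{RN25,R26}\\
Pairwise independence & $n\ge5$ & at least $640/479$ & \cite{RN26}\\
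$t$-wise independence & $n\to\infty$ & $e/(e-1)$ & \cite{R26}\\
Nonpositive correlation & $n\to\infty$ & $e/(e-1)$ & Above, after \cite{R26}\\
Nonnegative correlation & $n\ge2$ & $4/3$ & Theorem \ref{thm:pair}\\
$t$-wise positive dependence & $n\ge t$ & $1/(1-(1-1/t)^t)$ & Theorem \ref{thm:main}
\end{tabular}
\end{center}
\end{table}

The construction also applies to real-valued variables. Let $\xi_1,\dots,\xi_n$ be uniform on $(0,1)$ with any joint distribution, independent of $U$. Put $\xi_i'=\min\{\xi_i,z^{-1}(U)\}$ if $U\le c$, and $\xi_i'=z^{-1}(U)$ otherwise. For every $\mb{x}$, the set $\{i:\xi_i'\le x_i\}$ is the set $Y$ built from $X=\{i:\xi_i\le x_i\}$. So $\mb{\xi}'$ has uniform marginals and satisfies both orthant inequalities on any $t$ coordinates. Also $\mb{\xi}'\le\mb{\xi}$ when $U\le c$. After applying nonincreasing quantile maps, any random vector can thus be replaced by one that has the same marginals, is $t$-wise positively orthant dependent, and retains a fraction $c$ of the expectation of every nonnegative nondecreasing function.

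Two questions remain open. We do not know whether the real-valued statement holds for the full supermodular order when $t\ge3$. Also, the certificate in \cite{RN26} shows that the $4/3$ bound can fail once two of the pairwise inequalities in \eqref{eq:lp} are made equalities, namely those for $\{1,3\}$ and $\{4,5\}$. We do not know whether one equality is enough for a submodular function.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:local}]
We reweight the distribution of $R$ so that the expectation is bounded below by an average of terms, each of which is nonnegative by \eqref{eq:hyp}. Note that $b+\tau/t=1$.

\medskip\noindent\textbf{1. Choice of weights.}
For $W\in[1,1/b]$ and $y\ge0$, put
\[
D(y)=\frac{Wy}{b+\tau y}-y,\qquad \phi=\frac{W-b}{\tau},\qquad \bar\eta_i=\min\{\eta_i,\phi\}.
\]
The function $D$ is strictly concave and vanishes at $0$ and $\phi$. Its tangent at $1/t$ gives
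\begin{equation}\label{eq:tangent}
D(y)\le\frac{W-1}{t}-(1-bW)\Big(y-\frac1t\Big),
\end{equation}
with equality only at $y=1/t$.

The continuous function $\Delta(W)=W-1-\sum_iD(\bar\eta_i)$ satisfies $\Delta(1)\le0$, and $\Delta(1/b)\ge0$ by \eqref{eq:tangent}. If $\Delta(1/b)=0$, then every $\bar\eta_i$ equals $1/t<\phi$. In that case every $\eta_i$ equals $1/t$, and $\Delta(1)=0$ as well. So $\Delta$ has a zero $W\in[1,1/b)$, which we now fix.

Summing \eqref{eq:tangent} over the $t$ elements of $A$ shows that, for $\mb{y}\ge0$,
\begin{equation}\label{eq:sum}
\sum_{i\in A}D(y_i)=W-1\quad\Longrightarrow\quad\sum_{i\in A}y_i\le1,
\end{equation}
where the inequality is strict unless every $y_i=1/t$. In particular $\bar\eta_i<1$ for all $i$.

Let $L=\{j:\eta_j<\phi\}$ and $B=A\setminus L$. Then $\eta_j<1$ for $j\in L$, and $\phi<1$ if $B\ne\emptyset$. Define
\[
\kappa=\frac{\phi}{W}=\frac{\phi}{b+\tau\phi}>0,\qquad \epsilon=\tau\kappa=1-\frac bW\in(0,1).
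\]
We have $x_i\ge\eta_i/(b+\tau\eta_i)$, with equality when $\eta_i<1$. Hence $x_j<\kappa$ on $L$ and $x_i\ge\kappa$ on $B$.

For $j\in L$ put
\[
d_j=D(\eta_j)=Wx_j-\eta_j\ge0,\qquad\omega_j=W(\kappa-x_j)>0,
\]
so that $\sum_{j\in L}d_j=W-1$. From $b+\tau\omega_j=W(1-\tau x_j)$ we get
\begin{equation}\label{eq:reflect}
d_j=\frac{\tau x_j}{1-\tau x_j}\,\omega_j=D(\omega_j).
\end{equation}
For $S\subseteq L$ define the weight
\[
w(S)=1-\sum_{j\in S}\omega_j+\sum_{j\in L\setminus S}d_j.
\]
By \eqref{eq:reflect}, we may apply \eqref{eq:sum} with $y_j=\omega_j$ for $j\in S$ and $y_i=\bar\eta_i$ for $i\notin S$. Since $\bar\eta_i+D(\bar\eta_i)=W\min\{x_i,\kappa\}$, this yields the first inequality in
\begin{equation}\label{eq:w}
W\sum_{i\in A\setminus S}\min\{x_i,\kappa\}\le w(S)\le W.
\end{equation}
The second follows from $\sum_{j\in L}d_j=W-1$.

\medskip\noindent\textbf{2. Reweighting.}
Condition on $R\cap B=Q$ and replace $g$ by $S\mapsto g(S\cup Q)$. This preserves submodularity and \eqref{eq:hyp}. We may therefore assume that $R\subseteq L$, with independent elements of probabilities $\tau x_j$.

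Given $X$, draw independent variables $\zeta_i$, uniform on $(0,x_i]$ if $i\in X$ and uniform on $(x_i,1]$ otherwise. For $\mb{p}\in[0,1]^A$, the set $X(\mb{p})=\{i:\zeta_i\le p_i\}$ has marginals $\mb{p}$. If $\mb{p}\ge\mb{x}$, it is distributed as the union of $X$ and an independent random set. So \eqref{eq:hyp} gives
\begin{equation}\label{eq:Xp}
\E[g(S\cup X(\mb{p}))]\ge0,\qquad\forall S\subseteq A,\ \mb{p}\ge\mb{x}.
\end{equation}

Put $s_j=0$ for $j\in L$ and $s_i=(\eta_i-\phi)/(1-\phi)\in[0,1]$ for $i\in B$. Let $T=X(\mb{s})$ and $h(S)=\E[g(S\cup T)]$. The function $h$ is submodular, and by \eqref{eq:sub} and the submodularity of $g$,
\begin{equation}\label{eq:h}
h(S)\le g(S)+\sum_{i\in B}s_i\,g(i\mid S),\qquad h(i\mid S)\le(1-s_i)\,g(i\mid S)\quad\forall i\in A.
\end{equation}
For $S\subseteq L$ define
\[
\Phi(S)=w(S)h(S)+W\sum_{j\in L}x_j\big[(1-\epsilon)g(j\mid S)+\epsilon h(j\mid S)\big]+W\kappa\sum_{i\in B}(1-s_i)g(i\mid S).
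\]
We claim that the expectation in the lemma is at least $\E[\Phi(R)]$. This follows by combining three observations.

First, $\eta_i=s_i+W\kappa(1-s_i)$ on $B$, so \eqref{eq:h} gives
\[
g(R)+\sum_{i\in B}\eta_i\,g(i\mid R)\ge h(R)+W\kappa\sum_{i\in B}(1-s_i)g(i\mid R).
\]
Second, \eqref{eq:reflect} gives $\omega_j\E[\mathbf{1}_{j\in R}\,h(R)]=d_j\E[\mathbf{1}_{j\notin R}\,h(R\cup\{j\})]$ for $j\in L$. Hence
\[
\E[h(R)]=\E\Big[w(R)h(R)+\sum_{j\in L}d_j\,h(j\mid R)\Big].
\]
Third, for $j\in L$ we have $\eta_j+d_j=Wx_j$ and $\eta_j\ge bx_j=(1-\epsilon)Wx_j$. Since $g(j\mid R)\ge h(j\mid R)$,
\[
\eta_j\,g(j\mid R)+d_j\,h(j\mid R)\ge Wx_j\big[(1-\epsilon)g(j\mid R)+\epsilon h(j\mid R)\big].
\]

\medskip\noindent\textbf{3. Each term is nonnegative.}
Fix $S\subseteq L$. We show that $\Phi(S)\ge0$. If $w(S)=0$, then \eqref{eq:w} forces $B=\emptyset$ and $x_j=0$ for all $j\notin S$, so $\Phi(S)=0$. Otherwise put $\rho=W/w(S)$. By \eqref{eq:w}, we have $\rho\ge1$ and $\rho\min\{x_i,\kappa\}\le1$ for every $i\notin S$.

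Let $\mb{p},\mb{p}'\in[0,1]^A$ satisfy $p_i\ge\max\{x_i,s_i\}$ and $p_i'\ge x_i$. Since $T\subseteq X(\mb{p})$, inequality \eqref{eq:sub} and submodularity give
\[
g(S\cup X(\mb{p}))\le g(S\cup T)+\sum_{i\in X(\mb{p})\setminus T}g(i\mid S).
\]
Taking expectations and using \eqref{eq:Xp},
\begin{equation}\label{eq:coupled}
0\le h(S)+\sum_{i\in A}(p_i-s_i)\,g(i\mid S).
\end{equation}
Averaging \eqref{eq:Xp} over an independent copy of $T$ gives $\E[h(S\cup X(\mb{p}'))]\ge0$. Applying \eqref{eq:sub} to $h$, and then \eqref{eq:h}, we obtain
\begin{equation}\label{eq:indep}
0\le h(S)+\sum_{j\in L}p_j'\,h(j\mid S)+\sum_{i\in B}p_i'(1-s_i)\,g(i\mid S).
\end{equation}

For $j\in L$ choose $p_j=p_j'=\min\{1,\rho x_j\}$. This equals $\rho x_j$ unless $j\in S$, in which case the terms involving $j$ vanish. For $i\in B$ we will choose $p_i$ and $p_i'$ so that
\begin{equation}\label{eq:choice}
(1-\epsilon)(p_i-s_i)+\epsilon(1-s_i)p_i'=\rho\kappa(1-s_i).
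\end{equation}
With these choices, $1-\epsilon$ times \eqref{eq:coupled} plus $\epsilon$ times \eqref{eq:indep} reads $0\le\Phi(S)/w(S)$, as required.

It remains to solve \eqref{eq:choice}. At $p_i=p_i'=1$ its left side equals $1-s_i\ge\rho\kappa(1-s_i)$. By continuity and $\rho\ge1$, it suffices to show that the left side is at most $\kappa(1-s_i)$ at $p_i=\max\{x_i,s_i\}$ and $p_i'=x_i$.

If $x_i\le s_i$, this follows from $\epsilon x_i\le\tau\kappa\le\kappa$. If $x_i>s_i$, then $s_i<1$ and so $\eta_i<1$. Therefore
\[
x_i-\kappa=\frac{\eta_i}{b+\tau\eta_i}-\frac{\phi}{b+\tau\phi}
=\frac{(1-\epsilon)s_i(1-\phi)}{b+\tau\eta_i}\le(1-\epsilon)s_i(1-\kappa),
\]
because $b+\tau\eta_i\ge W\ge1$ and $\phi\ge\kappa$. Using also $x_i\ge\kappa$, the left side of \eqref{eq:choice} at this point is
\[
x_i-s_i+\epsilon s_i(1-x_i)\le\kappa+(1-\epsilon)s_i(1-\kappa)-s_i+\epsilon s_i(1-\kappa)=\kappa(1-s_i).
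\]
This completes the proof.
\end{proof}

\end{document}
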